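\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{natbib}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cI}{\mathscr{I}}
\newcommand{\cO}{\mathscr{O}}

\begin{document}

\title{What Crossing Respondents with Items Generically Identifies in an Arbitrary Logistic Processing Tree \\ Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

Multinomial processing tree models with item response structure (MPT-IRT) explain a response by hidden processing steps, whose success depends on abilities and difficulties through a logit link. \citet{womack} examined the identifiability of one such model, built for the Philadelphia Naming Test. We treat all trees, at generic values of the fixed effects, when every respondent sees every item.

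Suppose that each of the $S$ processes has both an ability and a difficulty. Then $2S$ respondents and $2S$ items give local identifiability, even if responses are scored only as right or wrong. With such scoring and $S\geq2$, no smaller square design does. One more respondent and one more item determine the abilities, the difficulties and the equations of the tree, up to shifts and relabeling, among all such trees with at most $S$ processes. With a continuum of respondents and items, competing trees may also use arbitrary smooth links, and only the units of the scales are lost.

If the tree also has respondent-only, item-only or global probabilities, a design of explicit size determines the exponentiated abilities up to relabeling and one M\"obius transformation per process. Rankings are therefore identified up to reversal, and in large designs a Jacobian rank condition decides whether the scales are identified too. When they are, least squares is consistent from one response per respondent and item, for bounded and continuously distributed parameters.

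\section{Understanding the Problem}

A patient with aphasia who misnames a picture may have failed at any of several stages of word production, and a clinician would like to know which. For the Philadelphia Naming Test (PNT), \citet{walker} arranged these stages in a tree and gave each patient a separate ability for most of them. Different paths through the tree end in the same observable response. It is therefore unclear whether the stage-specific abilities are determined by the data or only by the prior distribution.

\citet{womack} took up this question for the PNT tree. They found a one-parameter family of changes in the branch probabilities that leaves the response probabilities fixed. They showed that it respects the logit structure only if all phonological abilities, or all phonological difficulties, coincide, and they constructed unidentified parameters of this kind. Away from that null set, variation among respondents and items removes an ambiguity that the tree has on its own. They also remarked that having more observations than parameters points to identifiability unless some structural obstacle intervenes.

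Their calculation uses the particular equations of one tree, so it has to be repeated whenever a stage is added or two response categories are pooled. It also takes the tree and the link for granted, whereas the larger concern is the validity of the abilities. We ask three questions about the whole class of models. For which trees is the parameter count reliable? What can the structural obstacles do to the abilities? Could another tree, or another link, explain the same data with different abilities?

The answers, at generic parameters, hardly depend on the tree. If every process varies with both respondent and item, then for square designs with binary scoring the count is exactly the condition for local identifiability, and one further row and column give global identifiability (Theorem \ref{thm:crossed}). With a continuum of respondents and items, no competing tree with at most as many processes can change the abilities beyond labels, origins and units, whatever its smooth links (Theorem \ref{thm:link}). If some probabilities vary only with the respondent, only with the item, or not at all, obstacles do occur. In large enough designs, each acts on the exponentiated abilities by relabeling and M\"obius transformations (Theorem \ref{thm:mixed}). Theorem \ref{thm:est} passes from identifiability to estimability.

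For a given tree, local identifiability can be checked by a rank computation \citep{schmittmann}. Hierarchical and crossed extensions are developed in \citet{klauer}, \citet{matzke} and \citet{nestler}; the last of these explicitly assumes a tree that is identifiable for each participant. In the item response trees of \citet{deboeck}, the response reveals the path. We assume neither, so our class includes the multicomponent model of \citet{whitely} with only the final outcome observed. The known obstacle closest to ours is that of \citet{maris}, who showed that the Rasch model with item-specific guessing is unidentified. It belongs to the one-process case of Theorem \ref{thm:mixed}. The identifiability theories of \citet{chen}, for fixed effects, and \citet{cui}, for an unknown latent distribution, concern responses that depend on a single linear combination of the traits. We know of no earlier theorem on the identifiability of crossed fixed effects in an arbitrary tree.

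The proofs borrow several ideas. Viewing a partly observed array as a rigidity problem is due to \citet{singer}; see \citet{cruickshank} for general polynomial measurements. Bounding a rank by making points coincide is familiar from vertex splitting \citep{whiteley}, and obtaining global from redundant local rigidity parallels \citet{tanigawa}. \citet{fefferman} used the complex poles of a sigmoid to identify neural networks, and \citet{sontag} bounded the number of experiments needed for identification by a dimension count.

\section{Model Architecture}

Each respondent $t=1,\ldots,T$ answers each item $k=1,\ldots,K$. We call $(t,k)$ a \emph{cell}, and refer to respondents and items together as \emph{vertices}. There are $S\geq1$ \emph{crossed} processes, with success probabilities
\begin{equation}
\label{eq:logit}
\psi_{tks}=\Lambda(u_{tks}),\qquad u_{tks}=\theta_{ts}-\delta_{ks},\qquad \Lambda(u)=\frac{e^u}{1+e^u}.
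\end{equation}
There may also be respondent-only probabilities $\alpha_t\in(0,1)^{n_\alpha}$, item-only probabilities $\gamma_k\in(0,1)^{n_\gamma}$ and global probabilities $\kappa\in(0,1)^{n_\kappa}$. Summing over the paths that end in category $r$ gives
\begin{equation}
\label{eq:model}
P(R_{tk}=r)=f_r(\psi_{tk},\alpha_t,\gamma_k,\kappa),
\end{equation}
where the finitely many $f_r$ are polynomials with rational coefficients. A process may occur many times in the tree, even along one path. \emph{Our only standing assumption on the tree is that each $\psi_s$ occurs in at least one of the expanded polynomials $f_r$.} A process without this property has no effect on the data.

The model is \emph{fully crossed} if $n_\alpha=n_\gamma=n_\kappa=0$. The PNT model has $S=5$ and $n_\alpha=n_\gamma=n_\kappa=1$. An \emph{event} is a set of categories, and process $s$ \emph{enters} the event if $\psi_s$ occurs in the sum of its polynomials.

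A \emph{shift} adds one vector to all $\theta_t$ and all $\delta_k$. Knowing the logits $u_{tks}$ is the same as knowing the abilities and difficulties up to a shift. It is also the same as knowing the centered abilities, centered difficulties and intercepts used by \citet{womack}. An array $u'$ is a \emph{relabeling} of $u$ if, for some permutation $\pi$ and signs $\varepsilon_s=\pm1$,
\begin{equation}
\label{eq:relabel}
u'_{tk\pi(s)}=\varepsilon_s u_{tks}\qquad\text{for all }t,k,s.
\end{equation}
A negative sign exchanges the names of success and failure.

\section{Basic equations and algebraic facts}

Put
\[
x_{ts}=e^{\theta_{ts}},\qquad y_{ks}=-e^{\delta_{ks}},\qquad z_{tks}=x_{ts}/y_{ks}=-e^{u_{tks}}.
\]
Then
\begin{equation}
\label{eq:pole}
\psi_{tks}=\frac{x_{ts}}{x_{ts}-y_{ks}}=\frac{z_{tks}}{z_{tks}-1}.
\end{equation}
Write $p_t=(x_t,\alpha_t)$ and $q_k=(y_k,\gamma_k)$, and let $\omega$ collect all $p_t$, all $q_k$ and $\kappa$. The response probabilities are rational functions of $\omega$. In the proofs we also evaluate them at complex parameters with $x_{ts}\neq y_{ks}$. We call $\omega$ \emph{generic} if its coordinates are algebraically independent over $\Q$. Lebesgue almost every real parameter is generic.

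The logits are \emph{locally identifiable} in a design if, at generic parameters, every vector in the kernel of the Jacobian of the response probabilities has a shift as its $(\theta,\delta)$ part. If this fails, the constant rank theorem gives a curve along which the logits vary and the probabilities do not. By the Jacobian criterion for algebraic dependence, local identifiability holds exactly when every $z_{tks}$ is algebraic over the field generated by the response probabilities. In that case each $z_{tks}$ takes finitely many values among the complex parameters that share the probabilities of a generic one.

We use the following standard facts; see \citet[Chapters V, VIII and XII]{lang}. Call two tuples \emph{independent} over a field if their transcendence degrees over it add. Over an algebraically closed field $\cC$, the tensor product of two extension fields is a domain, and independent extensions are linearly disjoint. Embeddings into $\C$ extend to algebraic extensions, and valuations extend to field extensions. An automorphism of a subfield of $\C$ extends to $\C$. All algebraic closures below are taken inside $\C$.

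A \emph{M\"obius transformation} is a map $M(\xi)=(m_1\xi+m_2)/(m_3\xi+m_4)$ with $m_1m_4\neq m_2m_3$. For distinct nonzero $x$ and $y$,
\begin{equation}
\label{eq:torus}
\frac{M(\lambda x)}{M(\lambda y)}\text{ is constant in }\lambda
\quad\Longrightarrow\quad
M(\xi)=c\,\xi^{\pm1}\text{ for some }c\neq0.
\end{equation}
Indeed, the ratio equals $(m_1\lambda x+m_2)(m_3\lambda y+m_4)/\{(m_3\lambda x+m_4)(m_1\lambda y+m_2)\}$. If $m_1m_2\neq0$, nothing cancels the zero of the first factor. If $m_3m_4\neq0$, nothing cancels the zero of the second. So both products vanish, which is the claim.

\section{Identifiability results at a high level}

\begin{theorem}
\label{thm:crossed}
Consider any fully crossed model with $S$ processes.
\begin{enumerate}
\item[(a)] If $T,K\geq2S$, the logits are locally identifiable.
\item[(b)] If there are two categories, $S\geq2$ and $T=K<2S$, they are not.
\item[(c)] Let $T,K\geq2S+1$ and let the parameter be generic. Suppose that a fully crossed model with any tree, $S'\leq S$ processes and any parameter values gives the same response probabilities. Then $S'=S$, its logits are a relabeling of the true ones, and that relabeling turns its polynomials into the $f_r$.
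\end{enumerate}
\end{theorem}

With two categories, one cell supplies a single equation for $S$ unknown probabilities. The theorem says that crossing nevertheless recovers all of them. This depends on the link that generates the data. If \eqref{eq:logit} is replaced by $\psi=\exp(-e^{-u})$, the tree $\psi_1\psi_2$ reveals only the rank-two matrix $\sum_se^{-\theta_{ts}}e^{\delta_{ks}}$, whose factors are unidentified in every design. When the data do follow \eqref{eq:logit}, however, the analyst need not know it.

\begin{theorem}
\label{thm:link}
Let $f=(f_r)$ be fully crossed with $S$ processes, and let $\Theta,\Delta\subset\R^S$ be nonempty, open and connected. Suppose that
\[
f\bigl(\Lambda(\theta_1-\delta_1),\ldots,\Lambda(\theta_S-\delta_S)\bigr)=H\bigl(\varphi(\theta)-\chi(\delta)\bigr)
\qquad\text{on }\Theta\times\Delta,
\]
where $\varphi$ and $\chi$ take values in $\R^{S'}$ with $S'\leq S$, and $H,\varphi,\chi$ are continuously differentiable on open domains. Then $S'=S$, and
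\[
\varphi(\theta)=L\theta+\varphi_0,\qquad \chi(\delta)=L\delta+\chi_0
\]
for one invertible matrix $L$. If moreover $H(v)=g(h_1(v_1),\ldots,h_S(v_S))$ for a polynomial map $g$ and arbitrary links $h_j$, then $L$ has exactly one nonzero entry in each row and column.
\end{theorem}

For models with all four kinds of probability, set
\[
D=S+\max\{n_\alpha,n_\gamma\},\qquad n_0=(D+6)(2D+1)+2n_\kappa+1.
\]

\begin{theorem}
\label{thm:mixed}
Consider any model \eqref{eq:model} with $T,K\geq n_0$. Let $\omega$ be generic, and let $\omega'$ be any parameter of the same model with the same response probabilities.
\begin{enumerate}
\item[(a)] There are a permutation $\pi$ and real M\"obius transformations $M_s$ such that
\begin{equation}
\label{eq:mobius}
x'_{t\pi(s)}=M_s(x_{ts}),\qquad y'_{k\pi(s)}=M_s(y_{ks})\qquad\text{for all }t,k,s.
\end{equation}
Processes $s$ and $\pi(s)$ enter the same events. For each $s$, the ranking of the respondents and the ranking of the items are either both preserved or both reversed.
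\item[(b)] If the logits are locally identifiable in the $(T-3S)\times(K-3S)$ design, then the logits of $\omega'$ are a relabeling of those of $\omega$.
\end{enumerate}
\end{theorem}

Local identifiability passes to larger designs, since each cell lies in a subdesign of the smaller size. Thus the logits are generically identifiable up to relabeling in all sufficiently large designs if and only if they are locally identifiable in some design.

All three parameters of the M\"obius group are needed in (a). We have
\[
\frac{M(x)}{M(x)-M(y)}=\frac{x}{x-y}\cdot\frac{m_1x+m_2}{x}\cdot\frac{m_3y+m_4}{m_1m_4-m_2m_3}.
\]
In the tree with success probability $\alpha_t\gamma_k\psi_{tk}$, the last two factors can be absorbed by $\alpha_t$ and $\gamma_k$ for every $M$ near the identity.

For the PNT, which has 175 items, $n_0=159$. This bound serves for every rearrangement of its processes and every pooling of its categories. As an illustration, score responses only as correct or incorrect. In the numbering of \citet{womack}, where $\psi_2$ is respondent-only, the probability of a correct response is $\psi_1\psi_2\cdots\psi_6$. It is unchanged if we add a small constant $c$ to all $x_{ts}$ and $y_{ks}$ of one crossed process and multiply $\psi_{2t}$ by $x_{ts}/(x_{ts}+c)$. So accuracy does not identify the five ability scales. By Theorem \ref{thm:mixed}, with at least 159 patients it still generically identifies the five rankings of the patients, up to labels and reversal.

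The last result concerns the data that are actually collected.

\begin{theorem}
\label{thm:est}
Suppose that the model is fully crossed or, more generally, that its logits are locally identifiable in some design. Draw the $(\theta_t,\alpha_t)$ from one density and the $(\delta_k,\gamma_k)$ from another, all independently, and let $\kappa$ have algebraically independent coordinates. Suppose that these parameters lie in fixed compact subsets of their domains. Given the parameters, observe one independent response per cell. Let $\widehat u$ be the logits of a least squares fit of \eqref{eq:model} to the category indicators over those compact sets. Then, as $\min\{T,K\}\to\infty$,
\[
\min_{\rho}\frac1{TK}\sum_{t,k}\|\widehat u_{tk}-\rho u_{tk}\|^2\longrightarrow0
\]
in probability, where $\rho$ ranges over relabelings.
\end{theorem}

Averaging over items gives the same conclusion for the centered abilities.

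\section{The details of the analysis}

Both main arguments use the pole of \eqref{eq:pole} at $x_{ts}=y_{ks}$. No real parameter reaches it, but identities between rational functions remain valid near it. There, one cell responds to a single process.

\subsection{Assuming that the model is fully crossed}

Choose a rational linear combination $F$ of the $f_r$ in which every $\psi_s$ occurs. This only requires avoiding $S$ proper subspaces of coefficients. The derivative of $F$ with respect to the logit $u_s$ is the polynomial
\[
N_s=\psi_s(1-\psi_s)\frac{\partial F}{\partial\psi_s}.
\]
If $F$ has degree $m\geq1$ in $\psi_s$, then
\begin{equation}
\label{eq:degree}
\deg_{\psi_s}N_s=m+1,\qquad \deg_{\psi_s}N_j\leq m\quad(j\neq s).
\end{equation}
In particular, $N_1,\ldots,N_S$ are linearly independent. A vector in the kernel of the Jacobian, with components $X_t$ for $\theta_t$ and $Y_k$ for $\delta_k$, satisfies
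\begin{equation}
\label{eq:kernel}
\sum_{s=1}^SN_s(\psi_{tk})(X_{ts}-Y_{ks})=0\qquad\text{for every cell }(t,k).
\end{equation}

\begin{proposition}
\label{prop:rank}
If $T,K\geq2S$ and the parameter is generic, the only solutions of \eqref{eq:kernel} are shifts.
\end{proposition}

It is enough to treat $T=K=2S$. Once a solution has been shifted to vanish on such a subdesign, any further vertex satisfies $S$ homogeneous equations from $S$ of its cells. Their matrix consists of the linearly independent polynomials $N_s$ evaluated at $S$ algebraically independent points, so it is nonsingular.

\subsubsection{Spending a cell on one process}

A \emph{state} consists of partitions $\Pi_1,\ldots,\Pi_S$ of the vertices and a set of \emph{active} cells, such that no active cell has both ends in one block of any partition. Give each block of each partition its own indeterminate, called its \emph{value}, and its own unknown. The system of the state has one equation \eqref{eq:kernel} for each active cell. In it, $x_{ts}$ and $y_{ks}$ are the values of the blocks of $\Pi_s$ containing $t$ and $k$, and $X_{ts}$ and $Y_{ks}$ are their unknowns. Its nullity is taken over the field of rational functions in the values. Partitions into singletons, with all cells active, give the original system.

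To \emph{spend} an active cell on process $s$ is to make it inactive and merge the two blocks of $\Pi_s$ that contain its ends.

\begin{lemma}
\label{lem:spend}
If spending a cell produces a state, the nullity does not decrease.
\end{lemma}

\begin{proof}
Divide the equation of the cell $(t,k)$ by $N_s(\psi_{tk})$, and specialize to the hyperplane on which the two block values agree. There $\psi_{tks}$ has a pole, while the other $\psi_{tkj}$ remain algebraically independent. By \eqref{eq:degree}, every $N_j/N_s$ with $j\neq s$ specializes to zero. The equation becomes $X_{ts}=Y_{ks}$, which merges the two unknowns. No other active cell joins these two blocks, because the result is a state. Hence the other equations are regular on the hyperplane and specialize to those of the new state. Specialization cannot increase the rank.
\end{proof}

\subsubsection{A schedule for $2S$ respondents and $2S$ items}

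Name the respondents $a_i,b_i$ and the items $c_i,d_i$, for $i=1,\ldots,S$. Discard the cell $(b_S,d_S)$ and the cells $(a_j,c_j)$ with $j<S$; this cannot decrease the nullity. Then spend cells one at a time, in three rounds.

\begin{center}
\begin{tabular}{clc}
\toprule
Round & Cells & Spent on process\\
\midrule
1 & $(a_i,c_j)$ and $(b_i,d_j)$, for $i\neq j$ & $j$\\
  & $(b_i,c_j)$, for $i\neq j$ & $i$\\
  & $(a_i,d_j)$, for $i\neq j$ and $i<S$ & $i$\\
2 & $(a_S,c_S)$, and $(b_j,d_j)$ for $j<S$ & $S$\\
3 & $(b_s,c_s)$, for all $s$ & $s$\\
\bottomrule
\end{tabular}
\end{center}

We check that no active cell ever falls inside a block. Round 1 builds, in $\Pi_s$, the disjoint blocks
\[
\{c_s\}\cup\{a_i\}_{i\neq s},\qquad
\{d_s\}\cup\{b_i\}_{i\neq s},\qquad
\{b_s\}\cup\{c_i\}_{i\neq s},\qquad
\{a_s\}\cup\{d_i\}_{i\neq s},
\]
except that the last set remains split into singletons when $s=S$. The only cells inside these blocks are those spent to build them. In round 2, attaching $a_S$ to the block of $c_S$ encloses no further cell. Attaching $d_j$ to the block of $d_S$ encloses the further cells $(b_i,d_j)$ with $i\neq j$ and $i<S$, which were spent in round 1. In round 3, all further cells enclosed have the form $(a_i,c_j)$, and all cells of that form are already inactive. So Lemma \ref{lem:spend} applies at every step.

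At the end, $\Pi_s$ has three blocks for $s<S$, and $\Pi_S$ has two.

\begin{center}
\begin{tabular}{llll}
\toprule
 & First block & Second block & Third block\\
\midrule
$s<S$ & all $c_i$; $b_s$; $a_i$ $(i\neq s)$ & $a_s$; $d_i$ $(i\neq s)$ & $d_s$; $b_i$ $(i\neq s)$\\
$s=S$ & all $c_i$; $b_S$; all $a_i$ & all $d_i$; $b_i$ $(i<S)$ & none\\
\midrule
Value & $1$ & $w_s$ & $1/\zeta_s$\\
Unknown & $0$ & $W_s$ & $V_s$\\
\bottomrule
\end{tabular}
\end{center}

We have set the first value to $1$ because only ratios of values matter, and the first unknown to $0$ to remove the shifts. The active cells are $(a_j,d_j)$ for $j\leq S$ and $(a_S,d_j)$ for $j<S$. It remains to show that their $2S-1$ equations force all $W_s$ and $V_s$ to vanish.

\subsubsection{The remaining equations}

Fix $j<S$. In every process $s\neq j$, both $(a_S,d_j)$ and $(a_j,d_j)$ run from the first block to the second, so both have $z_s=1/w_s$. In process $j$ they have $z_j=\zeta_j$ and $z_j=w_j\zeta_j$, respectively. Let $Q_{js}(\zeta)$ be $N_s/N_j$ evaluated at $z_j=\zeta$ and $z_i=1/w_i$ for $i\neq j$. The two equations are
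\[
V_j+\sum_{s\neq j}Q_{js}(\zeta_j)W_s=0,\qquad
V_j-W_j+\sum_{s\neq j}Q_{js}(w_j\zeta_j)W_s=0.
\]
Subtracting gives
\begin{equation}
\label{eq:end1}
W_j+\sum_{s\neq j}\bigl\{Q_{js}(\zeta_j)-Q_{js}(w_j\zeta_j)\bigr\}W_s=0\qquad(j<S).
\end{equation}
The cell $(a_S,d_S)$ gives
\begin{equation}
\label{eq:end2}
\sum_{s=1}^SN_s^{*}W_s=0,
\end{equation}
where $N_s^*\neq0$ is $N_s$ evaluated at $z_i=1/w_i$ for all $i$.

Expand row $j$ of \eqref{eq:end1} as a Laurent series in $\zeta_j$ with coefficients in $\Q(w_1,\ldots,w_S)$. Each difference in braces has constant term zero. The variable $\zeta_j$ occurs in no other row. By multilinearity, the constant term in $\zeta_1,\ldots,\zeta_{S-1}$ of the determinant of \eqref{eq:end1}--\eqref{eq:end2} is
\[
\det\begin{pmatrix}I_{S-1}&0\\ (N_1^*,\ldots,N_{S-1}^*)&N_S^*\end{pmatrix}=N_S^*\neq0.
\]
So all $W_s$ vanish, and then all $V_j$ do. This proves Proposition \ref{prop:rank} and Theorem \ref{thm:crossed}(a).

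For Theorem \ref{thm:crossed}(b), an $n\times n$ design with two categories has Jacobian rank at most $n^2$, while local identifiability requires rank $S(2n-1)$. For $1\leq n<2S$ and $S\geq2$ we have $n(2S-n)\geq2S-1>S$, so $n^2<S(2n-1)$. \qed

\subsection{Assuming that a respondent and an item vary independently}

We now compare two explanations of a single cell. Let $\cC\subset\C$ be a countable algebraically closed field. Let $f=(f_r)$ and $g=(g_r)$ be polynomials in $(\psi,\alpha,\gamma)$ with coefficients in $\cC$, such that each of $\psi_1,\ldots,\psi_S$ occurs in both families. For $p=(x,\alpha)$ and $q=(y,\gamma)$, write $f(p,q)$ for the value at $\psi_s=x_s/(x_s-y_s)$.

\begin{lemma}
\label{lem:cell}
Suppose that each of the tuples $p,p',q,q'$ has algebraically independent entries over $\cC$, that $(p,p')$ and $(q,q')$ are independent over $\cC$, and that $f(p,q)=g(p',q')$.
\begin{enumerate}
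\item[(a)] There are a permutation $\pi$ and M\"obius transformations $M_s$ over $\cC$ with $x'_{\pi(s)}=M_s(x_s)$ and $y'_{\pi(s)}=M_s(y_s)$. If $s$ enters an event under $f$, then $\pi(s)$ enters it under $g$.
\item[(b)] Let $p_0,p_0'$ have entries in $\cC$ and satisfy $f(p_0,q)=g(p_0',q')$. If some $f_r(p_0,q)$, as a rational function of $q$, has a pole along $y_s=x_{0s}$, then $x'_{0\pi(s)}=M_s(x_{0s})$. The same holds with the roles of respondent and item exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cP$ and $\cI$ be the algebraic closures of $\cC(p,p')$ and $\cC(q,q')$. They are linearly disjoint over $\cC$, so the ring they generate is $\cP\otimes_{\cC}\cI$.

(a) Fix $s$ and a transcendence basis $\mathcal B$ of $\cP$ over $\cC$ that contains the entries of $p$. Let $\tau:\cP\to\C$ be any $\cC$-embedding that sends $x_s$ to $y_s$ and fixes the rest of $\mathcal B$. Together with the identity on $\cI$, it defines a ring homomorphism on $\cP\otimes_{\cC}\cI$.

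Take an event that $s$ enters, with polynomials $f_*$ and $g_*$. Let $m\geq1$ be the degree of $f_*$ in $\psi_s$, and let $J$ be the set of processes occurring in $g_*$. For a large integer $e$, multiply $f_*(p,q)=g_*(p',q')$ by
\[
(x_s-y_s)^m\prod_{i\neq s}(x_i-y_i)^e\prod_{j\in J}(x'_j-y'_j)^e
\]
and apply the homomorphism. The right side becomes zero. The left side becomes
\[
y_s^m\,f_*^{\rm lead}\prod_{i\neq s}(x_i-y_i)^e\prod_{j\in J}\bigl(\tau(x'_j)-y'_j\bigr)^e,
\]
where $f_*^{\rm lead}\neq0$ is the value of the coefficient of $\psi_s^m$. Hence
\begin{equation}
\label{eq:match}
\tau(x'_j)=y'_j\qquad\text{for some }j\in J.
\end{equation}
This number lies in $\cI$ and is algebraic over $\cC(y_s,\mathcal B\setminus\{x_s\})$. Since $\mathcal B$ is algebraically independent over $\cI$, it is algebraic over $\cC(y_s)$. Thus $x'_j$ is algebraic over $\cC(x_s)$.

The entries of $x'$ are algebraically independent, so only one index $j$ has this last property. Call it $\pi(s)$. It depends on neither $\tau$ nor the event, which gives the assertion about events. The map $\pi$ is injective because the entries of $x$ are algebraically independent.

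Now compose $\tau$ with any automorphism of $\cP$ over $\cC(\mathcal B)$. Equation \eqref{eq:match} still holds with the same $j$, so the automorphism fixes $x'_j$. Therefore $x'_j\in\cC(\mathcal B)$. Being algebraic over $\cC(x_s)$, it lies in $\cC(x_s)$. Write $x'_j=M_s(x_s)$; then \eqref{eq:match} gives $y'_j=M_s(y_s)$. Exchanging $f$ and $g$ shows that some entry of $x$, necessarily $x_s$, lies in $\cC(x'_j)$. So the rational function $M_s$ has degree one.

(b) Extend the order of vanishing along $y_s=x_{0s}$ from $\cC(q)$ to a valuation of $\cI$. Let $\cO$ be its valuation ring and $\mathfrak m$ the maximal ideal. By assumption $f_r(p_0,q)\notin\cO$ for some $r$. Define
\[
\ell_j(\xi)=\xi-y'_j\quad\text{if }y'_j\in\cO,\qquad
\ell_j(\xi)=\xi/y'_j-1\quad\text{otherwise}.
\]
These polynomials have coefficients in $\cO$. For large $e$, write
\[
f_r(p,q)=\frac{A(p)}{\prod_i(x_i-y_i)^e},\qquad
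g_r(p',q')=\frac{A'(p')}{\prod_j\ell_j(x'_j)^e},
\]
where $A$ is a polynomial over $\cO$ and $A'$ is a polynomial over $\cI$. Then
\[
A'(p')\prod_i(x_i-y_i)^e=A(p)\prod_j\ell_j(x'_j)^e.
\]

We claim that $A'$ also has coefficients in $\cO$. Otherwise, divide this identity by a coefficient of $A'$ of least valuation and reduce it to the domain $\cP\otimes_{\cC}(\cO/\mathfrak m)$. The right side becomes zero. No factor on the left does, because the monomials in $p'$ are linearly independent over $\cC$, and so are $1$ and $x_i$. This contradiction proves the claim.

It follows that $A'(p'_0)\in\cO$. Since $g_r(p'_0,q')\notin\cO$, some $\ell_j(x'_{0j})$ lies in $\mathfrak m$. This forces $y'_j\in\cO$, with residue $x'_{0j}\in\cC$. Write $j=\pi(i)$, so that $y'_j=M_i(y_i)$. For $i\neq s$ the residue of $M_i(y_i)$ is transcendental over $\cC$. Hence $i=s$ and $x'_{0j}=M_s(x_{0s})$. The argument uses only the form of the denominators, so it is symmetric in respondent and item.
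\end{proof}

In a finite design, the competing parameters of a respondent could depend on all the items. The next task is to find cells where the independence required by Lemma \ref{lem:cell} holds.

\subsection{Implications for a competing tree}

We prove Theorem \ref{thm:crossed}(c). Mark the competitor's parameters by primes and call its polynomials $g$. Take any $T_1\times K_1$ subdesign with $T_1,K_1\geq2S$. By part (a), its probabilities generate a field of transcendence degree $S(T_1+K_1-1)$. This field lies in the field generated by the ratios $z'$ of the subdesign, whose transcendence degree is at most $S'(T_1+K_1-1)$. Hence $S'=S$. Moreover, on every such subdesign, the ratios $z$ and the ratios $z'$ generate fields with the same algebraic closure.

Fix a cell $(t,k)$ and a respondent $t_0\neq t$. Shift both parameters so that $x_{t_0s}=x'_{t_0s}=1$ for all $s$. On a subdesign containing $t_0$, the ratios now generate the same field as the vertex coordinates. Let $\cC$ be the common algebraic closure for the design with $t$ and $k$ removed. Restoring $t$ shows that $\cC(x_t)$ and $\cC(x'_t)$ have the same algebraic closure. Restoring $k$ shows the same for $\cC(y_k)$ and $\cC(y'_k)$. The $2S$ entries of $(x_t,y_k)$ are algebraically independent over $\cC$, so Lemma \ref{lem:cell}(a) applies.

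The equality of probabilities in this cell is thus an identity over $\cC$ in the variables $x_t,y_k$, with
\[
\psi'_{\pi(s)}=\frac{M_s(x_{ts})}{M_s(x_{ts})-M_s(y_{ks})}.
\]
Apply $x_{ts}\,\partial/\partial x_{ts}+y_{ks}\,\partial/\partial y_{ks}$ to that identity. This annihilates $f(\psi)$. The $\psi'_j$ are algebraically independent, so some $\partial g_r/\partial\psi'_{\pi(s)}$ is nonzero, and the operator must also annihilate $\psi'_{\pi(s)}$. By \eqref{eq:torus}, $M_s(\xi)=c\,\xi^{\pm1}$. Hence $z'_{tk\pi(s)}=z_{tks}^{\pm1}$.

So far the permutation and signs may depend on the cell. For each $j$, however,
\[
z'_{tkj}\,z'_{\tilde t\tilde kj}=z'_{t\tilde kj}\,z'_{\tilde tkj}\qquad(t\neq\tilde t,\ k\neq\tilde k).
\]
Both sides are Laurent monomials in the original algebraically independent coordinates. Comparing the exponents of $x_t$ shows that the process and sign matched to $j$ are constant along each row. Comparing those of $y_k$ shows that they are constant along each column. This is \eqref{eq:relabel}. Finally, $f$ and the relabeled $g$ have rational coefficients and agree at the algebraically independent point $\psi_{11}$, so they are equal. \qed

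\subsection{Implications for a competing link}

We prove Theorem \ref{thm:link}. Apply to both sides the linear combination of categories that defines $F$, and keep the names $H$ and $g$ for the results. Let $N$ be the vector of the $N_s$ evaluated at logits $\theta-\delta$. Differentiating in $\theta$ and in $\delta$ gives
\begin{equation}
\label{eq:chain}
N=D\varphi(\theta)^{\top}\nabla H=D\chi(\delta)^{\top}\nabla H.
\end{equation}
For fixed $\theta$, the vectors $N$ span $\R^S$ as $\delta$ varies, because the $N_s$ are linearly independent polynomials. So $S'=S$ and $D\varphi(\theta)$ is invertible. Likewise $D\chi(\delta)$ is invertible.

For $v\in\R^S$, put $X(\theta)=D\varphi(\theta)^{-1}v$ and $Y(\delta)=D\chi(\delta)^{-1}v$. By \eqref{eq:chain}, $N^\top\{X(\theta)-Y(\delta)\}=0$. Proposition \ref{prop:rank} gives $X(\theta_t)=Y(\delta_k)$ for every generic choice of $2S$ points of $\Theta$ and $2S$ points of $\Delta$. By continuity, $X(\theta)=Y(\delta)$ everywhere. Thus $D\varphi$ and $D\chi$ equal one constant matrix $L$, and connectedness gives the first assertion.

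For the second, put $u(v)=L^{-1}(v-\varphi_0+\chi_0)$. On an open box,
\[
F\bigl(\Lambda(u_1(v)),\ldots,\Lambda(u_S(v))\bigr)=g(h_1(v_1),\ldots,h_S(v_S)).
\]
Suppose that some $u_s$ depends on $v_j$ and on another coordinate. Fix the other coordinates $v_{-j}$ and regard the left side as a meromorphic function of $v_j\in\C$. On a real interval, all these functions lie in the span of finitely many powers of $h_j$. They therefore span a finite-dimensional space, and their poles lie in one countable set.

On the other hand, $v_{-j}$ parametrizes the complex hyperplane on which $u_s$ equals a fixed pole of $\Lambda$. On that hyperplane, the leading coefficient of $F$ in $\psi_s$ is a nonzero meromorphic function. For almost every real $v_{-j}$ it is nonzero and the other $\psi_i$ are finite, so our function has a pole at the corresponding $v_j$. This location is a nonconstant affine function of $v_{-j}$ and takes uncountably many values, a contradiction. So each row of the invertible matrix $L^{-1}$ has one nonzero entry, which proves the assertion. \qed

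\subsection{Implications for models with all four kinds of probability}

We prove Theorem \ref{thm:mixed} in three steps.

\subsubsection{A generic competitor}

First let $\omega'$ be generic, possibly complex. We prove \eqref{eq:mobius} with complex $M_s$. For a set $U$ of vertices, let $\cC_U$ be the algebraic closure of the field generated by $\kappa,\kappa'$ and both parameter tuples of every vertex in $U$. Call a vertex outside $U$ \emph{free over $U$} if each of its two tuples has algebraically independent entries over $\cC_U$.

Few vertices fail to be free. The field $\cC_U$ has transcendence degree at most $|U|D+n_\kappa$ over the field generated by $\kappa$ and the unprimed tuples of $U$. Adjoin the other unprimed tuples to this base field one at a time. The relative transcendence degree of $\cC_U$ drops at most $|U|D+n_\kappa$ times. A tuple that causes no drop has algebraically independent entries over $\cC_U$. The same count applies to the primed tuples. So at most
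\[
|U|+2(|U|D+n_\kappa)
\]
vertices lie in $U$ or fail to be free. For $|U|\leq D+6$ this is less than $n_0$, so a free respondent and a free item exist.

Start from any set $U_0$ of five vertices. For $j=1,\ldots,D+1$, choose an item $k_j$ free over $U_{j-1}$ and put $U_j=U_{j-1}\cup\{k_j\}$. Then choose a respondent $t$ free over $U_{D+1}$. The $D+2$ transcendence degrees of $(p_t,p'_t)$ over $\cC_{U_0},\ldots,\cC_{U_{D+1}}$ are nonincreasing and lie between $S+n_\alpha$ and $2(S+n_\alpha)$. Hence two consecutive ones agree, say those at $j-1$ and $j$. This means that $(p_t,p'_t)$ and $(q_{k_j},q'_{k_j})$ are independent over $\cC=\cC_{U_{j-1}}$.

Apply Lemma \ref{lem:cell}(a) to the cell $(t,k_j)$, absorbing $\kappa$ and $\kappa'$ into the coefficients. We obtain $\pi$ and the $M_s$. Each event entered by $s$ is entered by $\pi(s)$, and following the cycles of $\pi$ gives the converse.

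The parameters of the vertices in $U_0$ lie in $\cC$. Let $t_0\in U_0$ be a respondent, and choose $f_r$ in which $\psi_s$ occurs. Since $\omega$ is generic, the leading coefficient of $f_r$ in $\psi_s$ is nonzero in the cell $(t_0,k_j)$. None of its coefficients involves $y_{k_js}$. So $f_r$ has the pole required by Lemma \ref{lem:cell}(b). The same reasoning applies to an item of $U_0$ paired with $t$. Therefore \eqref{eq:mobius} holds on all five vertices of $U_0$.

Now fix four vertices and let the fifth vary. The cross-ratio of the four in process $s$ equals their primed cross-ratio in process $\pi(s)$. The $S$ primed cross-ratios are distinct, because $\omega'$ is generic, so the four fixed vertices determine $\pi$. Three of them determine each $M_s$. Thus one choice of $\pi$ and $M_s$ serves for all vertices.

\subsubsection{An arbitrary competitor}

Let $\omega'$ now be any real parameter with the same probabilities as $\omega$. Let $\mathcal R$ be the polynomial ring over $\Q$ in the parameters, with all $x_{ts}-y_{ks}$ inverted. Let $\mathcal R_0$ be the $\Q$-subalgebra generated by the response probabilities, and let $E$ be its fraction field. Evaluation at $\omega$ embeds $E$ in the algebraic closure $\Omega$ of $\Q(\omega)$.

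The ring $\mathcal R_E=\mathcal R\otimes_{\mathcal R_0}E$ is a localization of $\mathcal R$, hence a domain, and $\mathcal R_E\otimes_E\Omega$ is free over it. Evaluation at $\omega'$ defines an $\Omega$-algebra homomorphism $\mathcal R_E\otimes_E\Omega\to\C$. Choose a minimal prime inside its kernel. This prime consists of zero divisors, so it meets $\mathcal R_E$ only in zero. Embed the quotient by this prime in $\C$ over $\Omega$. The result is a \emph{generic} complex parameter $\omega''$ with the same probabilities, and every polynomial equation over $\Omega$ satisfied by $\omega''$ is satisfied by $\omega'$.

Take the permutation $\pi$ that the previous step provides for $\omega''$. For a vertex $v$, let $\xi_v$ be its $x$ or $y$ coordinate in process $s$, and let $\xi'_v$ be its primed coordinate in process $\pi(s)$. The matrix with rows $(1,\xi_v,\xi'_v,\xi_v\xi'_v)$ has rank at most three, since the corresponding minors vanish for $\omega''$. The matrix is real, so there is a nontrivial real relation
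\[
\xi'_v(m_3\xi_v+m_4)=m_1\xi_v+m_2\qquad\text{for all }v.
\]
If $m_1m_4=m_2m_3$, this relation factors into an affine function of $\xi_v$ times an affine function of $\xi'_v$. The $\xi_v$ are distinct, so all but at most one of the $\xi'_v$ would coincide. That is impossible, because they are positive for respondents and negative for items. This proves \eqref{eq:mobius} with real $M_s$.

A real M\"obius transformation preserves or reverses the cyclic order of the real projective line. Cutting that circle at an item displays the order of the respondents, and cutting it at a respondent displays the order of the items. This completes part (a).

\subsubsection{Removing the M\"obius transformations}

Normalize one coefficient of each $M_s$ to $1$, and write $M$ for the list of all coefficients. It has transcendence degree at most $3S$ over $\Q(\kappa)$. Adjoin the unprimed vertex tuples one at a time, and delete the at most $3S$ vertices at which this degree drops. The coordinates of the remaining vertices are jointly algebraically independent over $\Q(\kappa,M)$. Choose a $(T-3S)\times(K-3S)$ subdesign among them.

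Fix $s$ and a positive rational $\lambda$. Multiplying all $x_{ts}$ and $y_{ks}$ of this subdesign by $\lambda$, while fixing $\kappa$, $M$ and its other coordinates, defines a field automorphism. Extend it to $\C$. It fixes the probabilities of the subdesign. It therefore carries $\omega'$ to a complex parameter with those same probabilities and with ratios
\[
M_s(\lambda x_{ts})/M_s(\lambda y_{ks})
\]
in process $\pi(s)$. Under the hypothesis of (b), each ratio takes finitely many values as $\lambda$ varies, so it is constant. By \eqref{eq:torus}, $M_s(\xi)=c\,\xi^{\pm1}$. Then \eqref{eq:mobius} gives \eqref{eq:relabel} on the whole design. \qed

\subsection{Implications for estimability}

We prove Theorem \ref{thm:est}. By Theorem \ref{thm:crossed}(c) or Theorem \ref{thm:mixed}(b), there is a fixed $n\geq2$ such that generic logits are identified up to relabeling in the $n\times n$ design.

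Let $P_{tk}$ be the vector of true probabilities and $Z_{tk}$ the observed vector of indicators. Condition on the parameters. For a candidate with probabilities $\widetilde P_{tk}$, the average over cells of
\[
\|Z_{tk}-\widetilde P_{tk}\|^2-\|Z_{tk}-P_{tk}\|^2
\]
has expectation $(TK)^{-1}\sum\|\widetilde P_{tk}-P_{tk}\|^2$. Its terms are independent, bounded and uniformly Lipschitz in the candidate's parameters. At any fixed resolution, the candidates have a net in the maximum norm with $\exp\{O(T+K)\}$ points. Since $T+K=o(TK)$, Hoeffding's inequality shows that the average and its expectation are uniformly close. Hence the fitted probabilities satisfy
\begin{equation}
\label{eq:fit}
\mathbb E\,\frac1{TK}\sum_{t,k}\|\widehat P_{tk}-P_{tk}\|^2\longrightarrow0.
\end{equation}

Independently of everything else, sample distinct respondents $t_1,\ldots,t_n$ and distinct items $k_1,\ldots,k_n$ uniformly. The true parameter $\omega$ of this block has a law that does not depend on $T$ or $K$, and it is almost surely generic. Among block parameters in the compact set whose probabilities are within $\eta$ of those of $\omega$, let $\mu(\omega,\eta)$ be the largest distance from their logits to the set of relabelings of the true logits. Compactness and identifiability give $\mu(\omega,\eta)\downarrow0$ almost surely as $\eta\downarrow0$. With \eqref{eq:fit}, this shows that $\widehat u-\rho u\to0$ in probability on the block, for some random relabeling $\rho$.

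The entries of $u_{t_1k_1}$ almost surely have distinct nonzero absolute values, and their law is fixed. So, with probability tending to one, $\rho$ equals the relabeling $\rho_1$ that best matches $\widehat u$ in the cell $(t_1,k_1)$ alone. By boundedness,
\[
\mathbb E\|\widehat u_{t_2k_2}-\rho_1u_{t_2k_2}\|^2\longrightarrow0.
\]
Given the parameters, the data and $(t_1,k_1)$, the relabeling $\rho_1$ is fixed, and $(t_2,k_2)$ is uniform on all but a vanishing fraction of the cells. The theorem follows. \qed

\subsection{What has been established}

With logit links, a complete design of the stated size and generic parameters, no tree can conceal how its crossed processes rank the respondents, apart from labels and reversal. The scales themselves can be lost only if the tree contains probabilities that are not crossed, and then only through \eqref{eq:mobius}.

Some matters remain outside these results. They exclude a null set of parameters, and the examples of \citet{womack} show that some exclusion is necessary. They do not assert that $\alpha$, $\gamma$ or $\kappa$ is identified; two respondent-only probabilities that enter only through their product never are. The threshold $2S$ is sharp for local identifiability in square designs with binary scoring, but we have not decided global identifiability at $T=K=2S$. We do not claim that $n_0$ is sharp, and Theorem \ref{thm:est} gives no rate of convergence.

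\end{document}
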